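# Sharp Condition Numbers for the Direct Parallel-in-Time Quasi-Boundary Value Method for Inverse Source Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Liu and Wang solve a regularized inverse heat source problem parallel in time by diagonalizing a time matrix $B$. For $n$ steps of size $\tau$, regularization parameter $\beta$ and $c=\beta/\tau^2>1$, they bound the 1-norm condition number of an eigenvector matrix by $\mathcal O(cn)$. Their proof needs a time-independent source and one special value $\alpha_*$ of a design parameter $\alpha$. We show that, for $1\le c\le n^2$, the best condition number has exact order $nc/\ln(1+c)$ in the 1-norm and $n+c$ in the 2-norm in three settings. The first allows any positive $C^2$ time factor in the source, provided that $\alpha\tau\le3/2$ and that $\alpha\beta$ is small but exceeds a fixed multiple of $\tau+\beta$. The second is their setting; with their choice of $\beta$, the 2-norm growth is linear in $n$. The third is $\alpha=0$ with a time-independent source, unless $c$ is within a factor two of $n/\ln n$. For $\alpha=0$ and a time-independent source, we also show that $B$ is diagonalizable for every $\beta>0$ but one. The first setting contains parameters that raise the convergence rate in the noise level $\delta$ from $\delta^{1/2}$ to $\delta^{2/3}$ for smooth sources, up to a time discretization error $\mathcal O(\tau)$.

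**Keywords:** inverse source problem, quasi-boundary value method, parallel-in-time, diagonalization, condition number, large sieve

## 1. Introduction

Fix $T>0$, a bounded domain $\Omega\subset\mathbb R^d$ and a positive function $q\in C^2[0,T]$. We study the recovery of $f\in L^2(\Omega)$ in

$$
u_t-\Delta u=q(t)f\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=\phi,\qquad u(\cdot,T)=g. \tag{1}
$$

The initial value $\phi\in L^2(\Omega)$ is known, while $g$ is observed only through data $g_\delta$ with $\|g-g_\delta\|_2\le\delta$. The problem is ill-posed [5].

The quasi-boundary value method (QBVM) restores stability by adding $\beta f$ to the final condition [18]. The modified method (MQBVM) of Wei and Wang [16] adds $-\beta\Delta f$ and reaches the rate $\delta^{2/3}$. A generalized version is studied in [17]. After discretization these methods couple all time levels. The resulting cost has been addressed by preconditioning in fractional models [7, 9, 13] and by matrix exponentials [2].

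Another approach is to diagonalize the time discretization, which gives a direct parallel-in-time (PinT) solver [12]. Its rounding errors are governed by the condition number of the eigenvector matrix $V$ [3, 11]. For related work on backward diffusion, see [6, 10].

The closest earlier work is that of Jiang, Liu and Wang [8], whose parameterized method (PQBVM) adds $\beta(\alpha f-\Delta f)$. Their Theorem 3.1 states that

$$
\kappa_1(V)=\mathcal O(cn)\quad\text{if}\quad q\equiv1,\quad \alpha=\alpha_*:=\frac1\tau+\frac\tau\beta,\quad c:=\frac{\beta}{\tau^2}>1 .
$$

With their choice $\beta=\tau\delta^{1/2}$, this bound is quadratic in $n$, and their convergence rate is at best $\delta^{1/2}$. They leave open both diagonalizability and conditioning for $\alpha=0$ and for nonconstant $q$. We know of no later result on these questions or on the sharpness of their bound.

Our main result, Theorem 3.2, gives the exact orders

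$$
\inf_V\kappa_1(V)\asymp\frac{nc}{\ln(1+c)},\qquad \inf_V\kappa_2(V)\asymp n+c\qquad(1\le c\le n^2)
$$

in each of the following cases.

- **Case I.** The factor $q$ is any positive $C^2$ function, $\alpha\tau\le3/2$, and $K(\tau+\beta)\le\alpha\beta\le1/K$. Here $K$ is a constant depending on $q$ and $T$.
- **Case II.** $q\equiv1$ and $\alpha=\alpha_*$.
- **Case III.** $q\equiv1$, $\alpha=0$, and $c\notin\big(n/(2\ln n),\,2n/\ln n\big)$.

The lower bounds hold for all $0\le\alpha\le2/\tau$. Thus the 1-norm bound of [8] can be improved by a logarithm and by no more. In the 2-norm, their own matrix with $\beta=\tau\delta^{1/2}$ has only linear growth. Theorem 3.1 settles diagonalizability for $q\equiv1$, $\alpha=0$ completely, including the interval omitted in Case III. On that interval we do not obtain a uniform upper bound for the condition number.

Case I allows a much smaller $\alpha$ than $\alpha_*$. We use this to combine the conditioning estimates with the rate $\delta^{2/3}$, and with higher rates after iteration, for sufficiently smooth sources. These rates are familiar from [5, 16]; the new point is that they come with a proven, sharply conditioned diagonalization.

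We take the scheme and the substitution $\mu=(1-\tau\lambda)^{-1}$ from [8]. The use of large sieve inequalities for Vandermonde matrices goes back to Selberg and Moitra; see Aubel and Bölcskei [1]. Column equilibration in the 1-norm is classical [15].

Section 2 recalls the scheme and the solver. Section 3 proves the results on diagonalization and conditioning, and Section 4 treats convergence. Section 5 works out several parameter choices, and Section 6 concludes.

## 2. The parameterized method and its PinT implementation

### 2.1. The finite difference scheme

Let $\tau=T/n$ and $q_k=q(k\tau)$, and let $\Delta_h$ be a discrete Dirichlet Laplacian. For $\alpha\ge0$ and $\beta>0$, the scheme of [8] is

$$
\frac{u^k-u^{k-1}}{\tau}-\Delta_hu^k=q_kf_h\quad(1\le k\le n),\qquad u^0=\phi_h,\qquad u^n+\beta(\alpha-\Delta_h)f_h=g_{\delta,h}. \tag{2}
$$

Divide the last equation by $\beta$ and order the unknowns as $(f_h,u^1,\dots,u^n)$. The system matrix is then $B\otimes I-I\otimes\Delta_h$, where

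$$
B=\begin{bmatrix}
\alpha&0&\cdots&0&1/\beta\\
-q_1&1/\tau&&&\\
-q_2&-1/\tau&1/\tau&&\\
\vdots&&\ddots&\ddots&\\
-q_n&&&-1/\tau&1/\tau
\end{bmatrix}.
$$

We index its rows and columns by $0,\dots,n$, and write $e_0,\dots,e_n$ for the coordinate vectors.

### 2.2. The direct solver

If $B=V\operatorname{diag}(\lambda_j)V^{-1}$, one applies $V^{-1}\otimes I$, solves $n+1$ independent systems with matrices $\lambda_jI-\Delta_h$, and applies $V\otimes I$. The columns of $V$ can be scaled freely, so we consider

$$
\kappa_p^*=\inf_V\kappa_p(V),\qquad \kappa_p(V)=\|V\|_p\|V^{-1}\|_p,\qquad p=1,2,
$$

where the infimum runs over all eigenvector matrices of $B$.

## 3. Diagonalizability of $B$ and sharp bounds for the condition number of $V$

Put $s=\alpha\beta$, $\ell=\ln(1+c)$ and $d_i=q_{i+1}-q_i$. To each $\lambda\ne1/\tau$ we attach

$$
z=1-\tau\lambda,\qquad \mu=1/z,\qquad \rho=|\mu|^n .
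$$

Define

$$
F_n(\lambda)=\tau\sum_{i=1}^nq_i\mu^{n+1-i},\qquad \chi(\lambda)=F_n(\lambda)+s-\beta\lambda,\qquad H(\lambda)=\lambda\chi(\lambda).
$$

Since $\tau\lambda=1-1/\mu$, summation by parts gives

$$
H=q_1\mu^n+E-Q,\qquad Q=q_n+\beta\lambda(\lambda-\alpha),\qquad E=E_n,\qquad E_k=\sum_{i=1}^{k-1}d_i\mu^{k-i}. \tag{3}
$$

Primes on these functions denote derivatives in $\lambda$. As $\mu'=\tau\mu^2$,

$$
H'=q_1T\mu^{n+1}+E'-Q'. \tag{4}
$$

**Lemma 3.1.** *The eigenvalues of $B$ are the zeros of $\chi$, and they are nonzero. The matrix $B$ is diagonalizable exactly when these zeros are simple, and then $\prod_j|\mu_j|=c/q_1$. At an eigenvalue $\lambda$, right and left eigenvectors are given by*

$$
x_0=\lambda,\quad x_k=q_1\mu^k+E_k-q_k,\qquad y_0=-\beta,\quad y_k=\tau\mu^{n+1-k}\qquad(1\le k\le n),
$$

*and $y^{\mathsf T}x=H'(\lambda)$.*

*Proof.* Suppose $Bv=\lambda v$. If $\lambda=1/\tau$, rows $1,\dots,n,0$ successively force $v=0$. Otherwise, rows $1,\dots,n$ give

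$$
v_k=v_0\tau\sum_{i=1}^kq_i\mu^{k+1-i},
$$

and row $0$ becomes $v_0\chi(\lambda)=0$. So every eigenspace is one-dimensional. Also $\chi(0)>0$. The identity

$$
\mu\chi/\tau=\sum_{i=1}^nq_i\mu^{n+2-i}+c(\alpha\tau-1)\mu+c \tag{5}
$$

shows that $\chi$ has $n+1$ zeros, counted with multiplicity, and gives the product formula.

Take $v_0=1$. Summation by parts gives $x=\lambda v$, and $y^{\mathsf T}B=\lambda y^{\mathsf T}$ is checked column by column. Finally,

$$
y^{\mathsf T}v=-\beta+\tau^2\sum_{i=1}^n(n+1-i)q_i\mu^{n+2-i}=\chi'(\lambda),
$$

and $H'=\lambda\chi'$ at a zero of $\chi$. ∎

When $B$ is diagonalizable, every eigenvector matrix therefore has columns $x^{(j)}/m_j$ with $m_j\neq0$. Its inverse has rows $m_jy^{(j)\mathsf T}/H'(\lambda_j)$. The spectral projector of $\lambda$ is $\Pi=xy^{\mathsf T}/H'(\lambda)$, so

$$
\|\Pi\|_1=\frac{\|x\|_1\|y\|_\infty}{|H'(\lambda)|},\qquad \|\Pi\|_2=\frac{\|x\|_2\|y\|_2}{|H'(\lambda)|}.
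$$

We first decide when the MQBVM matrix is diagonalizable. Nonreal double eigenvalues are excluded by an integrality argument.

**Theorem 3.1.** *Let $q\equiv1$, $\alpha=0$ and $n\ge1$. There is exactly one $\beta>0$ for which $B$ is not diagonalizable, and it satisfies $\beta\ge(1+2/n)T^2$.*

*Proof.* Here $H=z^{-n}-Q$ with $Q=1+c(1-z)^2$. A multiple zero of $\chi$ is a point $z\neq1$ at which $z^nQ=1$ and $nQ=2cz(1-z)$. These two conditions are equivalent to

$$
c(1-z)\big((n+2)z-n\big)=n,\qquad \varphi(z):=2z^{n+1}-(n+2)z+n=0. \tag{6}
$$

Suppose $z$ is not real. The first equation is a real quadratic, so $z+\bar z=2(n+1)/(n+2)$. Multiplying the second by $2^n$ shows that $2z$ and $2\bar z$ are algebraic integers. Hence the rational number $2z+2\bar z=4-4/(n+2)$ is an integer, which forces $n=2$. But then $\varphi=2(z-1)(z^2+z-1)$ has only real zeros, a contradiction.

Thus $z$ is real, and $c>0$ gives $n/(n+2)<z<1$. The function $\varphi$ is strictly convex for $z>0$, is positive at $n/(n+2)$, and vanishes at $1$ with slope $n$. It therefore has exactly one zero in this interval, and that zero determines $c$ through (6). Since $(1-z)((n+2)z-n)\le1/(n+2)$, we get $c\ge n(n+2)$. ∎

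For the rest of this section we assume

$$
n\ge2,\qquad 1\le c\le n^2,\qquad 0\le\alpha\tau\le2. \tag{S}
$$

The letter $C$ denotes positive constants depending only on $q$ and $T$. We write $X\asymp Y$ if $X/C\le Y\le CX$, and "$n$ large" means $n\ge n_0(q,T)$. Note that $\ell\le n$ and $\beta\le T^2$.

**Lemma 3.2.** *Let $n$ be large. For $|z|\ge1/2$,*

$$
|E|+|E'|+|E''|\le C\,\frac{1+\rho}{1+|\lambda|}. \tag{7}
$$

*There is $C_0=C_0(q,T)\ge2$ such that every eigenvalue satisfies*

$$
\rho\le C_0c,\qquad \tfrac23\le|z|\le C,\qquad |\lambda|\le Cn,\qquad \|x\|_1\le Cn\min\{1+\rho,\ c/\ell\}. \tag{8}
$$

*Proof.* We have $|d_i|\le C\tau$ and $|d_{i+1}-d_i|\le C\tau^2$. Moreover,

$$
\tau\lambda E=d_1\mu^{n-1}+\sum_{i=1}^{n-2}(d_{i+1}-d_i)\mu^{n-i-1}-d_{n-1}.
$$

Hence $(1+|\lambda|)|E|\le C(1+\rho)$ for all $z\ne0$. If $|z|\ge1/2$, then $\rho$ changes by at most a constant factor on the unit disc about $\lambda$. Cauchy's estimates give (7).

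Now let $\lambda$ be an eigenvalue, and write $Q=q_n+c\,\tau\lambda(\tau\lambda-\alpha\tau)$. If $|z|\ge1$, then $\rho\le1$ and (3) gives $|Q|\le C$. As $c\ge1$, this implies $\tau|\lambda|\le C$.

If $|z|<1$, then $|Q|\le Cc$. Comparing a geometric sum with an integral, we also obtain

$$
|E_k|\le C|\mu|^k/\ln\rho. \tag{9}
$$

So either $\rho\le C$ or $q_1\rho/2\le|Q|\le Cc$. This proves $\rho\le C_0c$, and then $|\mu|\le(C_0n^2)^{1/n}\le3/2$.

The bound for $x$ follows from $|x_0|\le Cn$, from $|x_k|\le C\max\{1,|\mu|^k\}$, and from

$$
\sum_{k=1}^n(C_0c)^{k/n}\le C_0c\,(1+n/\ell).\qquad ∎
$$

Set $\sigma=(\tau+\beta)/\sqrt\beta=c^{-1/2}+\sqrt\beta$, so that $2\sqrt\tau\le\sigma\le1+T$. Given $M\ge1$, we call an eigenvalue **regular** if

$$
\rho/M\le|Q(\lambda)|\le M\rho,\qquad \rho/M\le|H'(\lambda)|\le M\rho, \tag{R1}
$$

$$
M\rho\ge\max\{\sigma,\ \tau|\lambda|,\ (1+|\lambda|)^{-1}\}. \tag{R2}
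$$

By (8), condition (R2) holds for a suitable $M$ whenever $\rho\ge1/C$.

We call the spectrum **controlled** if there is $M=M(q,T)$ with the following three properties: all eigenvalues are simple, all but at most $M$ are regular, and the remaining ones satisfy $\|\Pi\|_1+\|\Pi\|_2\le Mn$. The next three lemmas establish this in the three cases.

**Lemma 3.3.** *There is $K=K(q,T)\ge\max\{2,1/T\}$ such that the spectrum is controlled in Case I.*

*Proof.* We first choose a large radius $L$, and then $K$ in terms of $L$. The constants $C$ below are independent of both. Since $\tau\le K^{-2}$, we may assume that $n$ is large.

*Step 1: eigenvalues with $|\lambda|\ge L$.* We claim that (R2) holds and that

$$
\frac{1+\rho}{|\lambda|}+|Q'|\le C\Big(\frac1L+\frac1K\Big)\rho. \tag{10}
$$

For large $L$ and $K$, (10) implies (R1) by (3), (4), (7) and (8). Let $\rho_0=\min q/(4\max q)$.

Suppose first that $\rho\ge\rho_0$. Then (R2) and the bound for the first term of (10) are immediate. Also $|Q-q_n|\le C\rho$, so

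$$
|Q'|\le2\beta|\lambda-\alpha|+s=2|Q-q_n|/|\lambda|+s\le C\rho/L+1/K .
$$

This proves (10).

Suppose next that $\rho<\rho_0$, so that $|z|>1$. For large $L$, (3) and (7) give $|Q|\le q_n/2$. Therefore

$$
q_n/2\le\beta|\lambda||\lambda-\alpha|\le3q_n/2 .
$$

Because $\alpha\tau\le3/2$, we have $\tau|\lambda-\alpha|\ge1-|1-\alpha\tau|\ge\alpha\tau/3$. Hence $|\lambda|\le4|\lambda-\alpha|$, and we conclude that

$$
\beta|\lambda|^2\le C,\qquad |\lambda|^{-2}\le C(\beta+s^2). \tag{11}
$$

The inequality $|z|>1$ says that $\operatorname{Re}\lambda<\tau|\lambda|^2/2$. It follows that

$$
\operatorname{Re}\frac Q\lambda=\Big(\frac{q_n}{|\lambda|^2}+\beta\Big)\operatorname{Re}\lambda-s\le C\tau-s .
$$

Using (7), (11) and $K(\tau+\beta)\le s\le1/K$, we obtain for large $K$

$$
q_1\rho\ge|Q|-|E|\ge|\lambda|\big(s-C(\tau+\beta+s^2)\big)\ge s|\lambda|/2 .
$$

Consequently,

$$
\frac1{|\lambda|\rho}\le C\,\frac{\beta+s^2}{s}\le\frac CK,\qquad \frac{|Q'|}\rho\le C\,\frac{2\beta|\lambda|+s}{s|\lambda|}\le C\Big(\frac1K+\frac1L\Big),
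$$

which gives (10). Finally, $C\rho\ge s|\lambda|\ge\tau|\lambda|$, and by (11),

$$
C\rho\ge\frac{s}{\sqrt\beta+s}\ge\tfrac12\min\{1,\sigma\}\ge\frac{\sigma}{2(1+T)} .
$$

So (R2) holds as well.

*Step 2: eigenvalues with $|\lambda|<L$.* The entire function

$$
F(\lambda)=\int_0^Tq(t)e^{\lambda(T-t)}\,dt
$$

satisfies $F(0)>0$. Fix $L$ as in Step 1 so that $F$ has no zero on $|\lambda|=L$.

Uniformly on compact sets, $F_n-F=\mathcal O(\tau)$, and the same holds for the derivatives. On $|\lambda|\le L$ we can therefore write

$$
\chi=F+s+r,\qquad |r|+|r'|\le C_L(\tau+\beta)\le C_Ls/K .
$$

For large $K$, Rouché's theorem shows that $\chi$ and $F$ have equally many zeros in this disc. At each zero of $\chi$ we have $s/2\le|F|\le2s\le2/K$.

The quotient $F'/F$ has a pole at every zero of $F$, whatever its multiplicity. By compactness, there is $\varepsilon_L>0$ such that, on the closed disc, $|F|\le\varepsilon_L$ implies both $|F'|\ge|F|$ and $|\lambda|\ge\varepsilon_L$. For large $K$, our eigenvalues thus satisfy

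$$
|\chi'|\ge s/4,\qquad |H'|\ge\varepsilon_Ls/4 .
$$

In particular, they are simple. They also have $\rho\le C_L$, so

$$
\|x\|_1\le C_Ln,\quad \|x\|_2\le C_L\sqrt n,\quad \|y\|_\infty\le C_Ls,\quad \|y\|_2\le C_L\sqrt n\,s .
$$

Hence $\|\Pi\|_1+\|\Pi\|_2\le C_Ln$. ∎

**Lemma 3.4.** *In Case II, the eigenvalues are simple and satisfy $\rho\ge1$ for every $n\ge2$. For large $n$, all of them are regular.*

*Proof.* Here $E=0$ and $Q=cz(z-z_1)$, where $z_1=1-1/c\ge0$. An eigenvalue satisfies $\mu^{n+2}+(c-1)\mu=c$. As observed in [8], this excludes $|\mu|<1$. Thus $|Q|=\rho\ge1$.

By (5), we also have $c+\mu+\dots+\mu^{n+1}=0$. This polynomial has no positive zero, and its imaginary part does not vanish when $0<|\arg\mu|\le\pi/(n+1)$. Therefore

$$
|z-z_1|\ge|z|\sin\frac{\pi}{n+1}\ge\frac{2|z|}{n+1}.
$$

At an eigenvalue, (4) becomes

$$
H'=\tau\mu^{n+1}\Big(n+1+\frac z{z-z_1}\Big).
$$

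The last factor has modulus between $(n+1)/2$ and $3(n+1)/2$. The assertions now follow from (8). ∎

**Lemma 3.5.** *In Case III, the spectrum is controlled for large $n$.*

*Proof.* The eigenvalues are simple by Theorem 3.1. Put $b=\sqrt c/n=\sqrt\beta/T\le1$. An eigenvalue satisfies $\mu^n=Q=1+\beta\lambda^2$. Hence $|Q|=\rho$ and $\beta|\lambda|^2\le1+\rho$. Since $c\ge1$, it follows that $|\mu|\ge1/3$. Also $|Q'|\le2Tb\sqrt{1+\rho}$. By (4), condition (R1) therefore holds whenever

$$
12b\sqrt{1+\rho}\le\rho. \tag{12}
$$

Fix a number $b_0>0$ with $24b_0<e^{-25}$.

*Step 1: $b\ge b_0$.* Eigenvalues with $\rho\ge288$ satisfy (12) and are regular. The others lie in the disc $|\lambda|\le17/(Tb_0)$. On this disc, $H$ and $H'$ converge to $H_\infty=e^{T\lambda}-1-\beta\lambda^2$ and $H_\infty'$ as $n\to\infty$, uniformly in $\lambda$ and $b$.

At a multiple zero of $H_\infty$, the number $\zeta=T\lambda$ would satisfy

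$$
e^\zeta=2b^2\zeta=1+b^2\zeta^2 .
$$

For $b\le1$, the second equality gives $\operatorname{Re}\zeta=1$ and $|\zeta|=1/b$. The first then gives $e=2b$, which is impossible. By compactness, $|H'|\asymp1\asymp\rho$ at the eigenvalues in the disc once $n$ is large. These are regular too.

*Step 2: reduction to two small discs when $b<b_0$.* Let

$$
\rho_*=\max\{24b,\ 1/(50\sqrt c)\}.
$$

An eigenvalue with $\rho\ge\rho_*$ satisfies (12). It also satisfies (R2). This is clear if $\rho\ge1/2$. Otherwise $\beta|\lambda|^2\asymp1$, and each quantity on the right of (R2) is at most $C(b+c^{-1/2})$.

It remains to consider eigenvalues with $\rho<\rho_*$. Write $Q=c(z-z_+)(z-z_-)$ with $z_\pm=1\pm\mathrm i/\sqrt c$. One of the two distances $|z-z_\pm|$ is at least $1/\sqrt c$. For the other sign,

$$
|z-z_\pm|\le\rho/\sqrt c<\max\{24/n,\ 1/(50c)\}. \tag{13}
$$

*Step 3: $b<b_0$ and $c\ge2n/\ln n$.* From (13) we get $|z|\le1+0.52/c+24/n$, and so

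$$
\rho\ge e^{-24-0.52n/c}.
$$

If $c\ge n$, then $\rho\ge e^{-25}>\rho_*$ for large $n$. If $c<n$, then $\rho\ge e^{-24}n^{-0.26}$, whereas $\rho_*\le C\sqrt{\ln n/n}$. Both alternatives contradict $\rho<\rho_*$ for large $n$. Hence all eigenvalues are regular.

*Step 4: $b<b_0$ and $c\le n/(2\ln n)$.* For large $n$, (13) places $z$ in one of the discs $D_\pm=\{|z-z_\pm|\le1/(50c)\}$. Throughout these discs,

$$
\ln|z|\ge\tfrac12\ln(1+1/c)+\ln\big(1-1/(50c)\big)\ge0.3/c .
$$

With $t=n/c\ge2\ln n$, this gives

$$
\frac{n|\mu|^{n+1}}{\sqrt c}\le\sqrt{nt}\,e^{-0.3t}\le\sqrt{2\ln n}\;n^{-0.1}.
$$

Since $dH/dz=-n\mu^{n+1}-2c(z-1)$, we have for large $n$

$$
\big|dH/dz\pm2\mathrm i\sqrt c\,\big|\le\sqrt c\qquad\text{on }D_\pm .
$$

Integration along segments shows that $H$ is injective on each disc. So at most two eigenvalues remain, and they satisfy $|H'|\ge\tau\sqrt c=\sqrt\beta$. For these, $\|x\|_2\le\|x\|_1\le Cn$ and

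$$
\|y\|_\infty\le\|y\|_2\le\beta+\tau\Big(\sum_{k\ge1}e^{-0.6k/c}\Big)^{1/2}\le C\sqrt\beta .
$$

Thus $\|\Pi\|_1+\|\Pi\|_2\le Cn$. ∎

The 2-norm estimate needs a large sieve inequality for the points $\mu_j$, which can lie on both sides of the unit circle. For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients.

We use Carleson's embedding theorem [4, Theorem 9.3] in the following form. Let $\omega$ be a finite positive measure on the open unit disc. Suppose that each box

$$
\{re^{\mathrm i\theta}:1-h\le r<1,\ \theta_0\le\theta\le\theta_0+h\},\qquad 0<h\le1,
$$

has measure at most $Ah$. Then $\int|P|^2d\omega\le C_{\rm abs}A\|P\|^2$, with an absolute constant $C_{\rm abs}$.

**Lemma 3.6.** *Let $n$ be large and $M=M(q,T)$. Every polynomial $P$ of degree at most $n$ satisfies*

$$
\sum_{\lambda_j\ \mathrm{regular}}\frac{|P(\mu_j)|^2}{(1+\rho_j)^2}\le Cn\|P\|^2 .
$$

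*Proof.* Let $\lambda$ be regular. By (R2) and (7), we have $\beta\le C\rho$, and $|E'|+|E''|\le C\rho(\lambda)$ on the unit disc about $\lambda$. Hence $|H''|\le C\rho(\lambda)$ on that disc. As $|H'(\lambda)|\ge\rho/M$, Taylor's formula shows that no other eigenvalue lies within distance $1/C$ of $\lambda$. From (4) and (R1) we also get $|Q'(\lambda)|\le C\rho$.

Now let $\lambda$ and $\tilde\lambda$ be regular, with $\mu$ and $\tilde\mu$ in a common sector of opening $1/n$. Assume $t=\ln(\rho/\tilde\rho)\ge0$. By (8), $|\lambda-\tilde\lambda|\le C(1+t)$. Expanding the quadratic $Q$ about $\tilde\lambda$ gives

$$
e^t\tilde\rho=\rho\le M|Q(\lambda)|\le C\tilde\rho\,(1+t)^2 .
$$

So $t\le C$ and $|\lambda-\tilde\lambda|\le C$. Together with the separation just proved, this shows that each such sector contains at most $C$ regular points $\mu_j$.

Put $R=1+1/n$, and place a mass $1/n$ at $\mu_j/R$ for each regular $\mu_j$ with $|\mu_j|\le1$. Boxes with $h<1/(n+1)$ are empty, and every other box has mass at most $Ch$. Carleson's theorem, applied to $P(R\,\cdot)$, gives

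$$
\sum_{\lambda_j\ \mathrm{regular},\ |\mu_j|\le1}|P(\mu_j)|^2\le CnR^{2n}\|P\|^2\le Cn\|P\|^2 .
$$

For $|\mu_j|>1$, apply the same argument to the points $z_j$ and the polynomial $z^nP(1/z)$. Its modulus at $z_j$ is $|P(\mu_j)|/\rho_j$. ∎

The lower bounds need no assumption beyond (S).

**Lemma 3.7.** *If $B$ is diagonalizable, then every eigenvector matrix satisfies $\kappa_2(V)\ge(n+c)/C$ and $\kappa_1(V)\ge nc/(C\ell)$.*

*Proof.* Since $\kappa_p(V)\ge1$, we may assume that $n$ is large. Let $Z=I-\tau B$. By (8),

$$
\|Z^{-k}\|_p\le(3/2)^k\kappa_p(V)\qquad(k,p\in\{1,2\}).
$$

The columns of $Z$ are

$$
Ze_0=(1-\alpha\tau)e_0+\tau\sum_{k=1}^nq_ke_k,\qquad Ze_k=e_{k+1}\ \ (1\le k<n),\qquad Ze_n=-\frac{e_0}{c\tau}.
$$

Therefore

$$
q_1Z^{-1}e_1=\frac{e_0}\tau+(1-\alpha\tau)c\,e_n-\sum_{k=2}^nq_ke_{k-1}.
$$

This vector has $e_0$-component $1/\tau$. Applying $Z^{-1}$ again, we see that $q_1Z^{-2}e_1+q_2Z^{-1}e_1$ has $e_n$-component $-c$. Hence $\kappa_p(V)\ge(n+c)/C$ for $p=1,2$. This proves the first assertion, and also the second when $c$ is bounded.

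Now let $c$ exceed a sufficiently large constant. The numbers $\ln(C_0c/\rho_j)$ are nonnegative by (8). By Lemma 3.1, their sum is

$$
n\ln(C_0q_1)+\ln(C_0c)\le Cn .
$$

So at least half of the eigenvalues have $\rho\ge c/C$. For these, $|Q'|\le Cc\tau$, and (4) and (7) give $|H'|\le C\rho$. By (9), $|x_k|\ge q_1|\mu|^k/2-C$, and thus

$$
\|x\|_1\ge\frac{q_1n(\rho-1)}{2\ln\rho}-Cn\ge\frac{nc}{C\ell}.
$$

Finally, $|y_1|=\tau\rho$. Using only column $1$ of $V^{-1}$, we obtain

$$
\kappa_1(V)\ge\sum_j\frac{\|x^{(j)}\|_1\,|y_1^{(j)}|}{|H'(\lambda_j)|}\ge\frac n2\cdot\frac{nc}{C\ell}\cdot\tau\ge\frac{nc}{C\ell}.\qquad ∎
$$

We can now prove the main result.

**Theorem 3.2.** *Let $q\in C^2[0,T]$ be positive, let $n\ge2$, and suppose $1\le c=\beta/\tau^2\le n^2$. Let $K$ be the constant of Lemma 3.3, and assume one of the following:*

- *(I) $\alpha\tau\le3/2$ and $K(\tau+\beta)\le\alpha\beta\le1/K$;*
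- *(II) $q\equiv1$ and $\alpha=1/\tau+\tau/\beta$;*
- *(III) $q\equiv1$, $\alpha=0$ and $c\notin\big(n/(2\ln n),\,2n/\ln n\big)$.*

*Then $B$ has $n+1$ distinct eigenvalues, and*

$$
\kappa_1^*\asymp\frac{nc}{\ln(1+c)},\qquad \kappa_2^*\asymp n+c,
$$

*with constants depending only on $q$ and $T$.*

*Proof.* The eigenvalues are distinct by Lemma 3.3, Lemma 3.4 and Theorem 3.1. The lower bounds are Lemma 3.7.

For each fixed $n$, the matrices with $q\equiv1$ and $\alpha\in\{0,\alpha_*\}$ have distinct eigenvalues on the whole compact interval $1\le c\le n^2$. Their condition numbers $\kappa_p^*$ are therefore bounded there. Case I occurs only for large $n$. So we may assume that $n$ is large and the spectrum is controlled.

*The 1-norm.* Take $m_j=\|x^{(j)}\|_1$. Then $\|V\|_1=1$ and $\|V^{-1}\|_1\le\sum_j\|\Pi_j\|_1$. The nonregular eigenvalues contribute at most $Cn$ to this sum.

For a regular eigenvalue with $\rho\le1$, (8), (R1) and (R2) give

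$$
\|\Pi\|_1\le Cn(\tau+\beta)/\sigma\le C\sqrt c\le Cc/\ell .
$$

For a regular eigenvalue with $\rho>1$, we have $\|y\|_\infty\le\tau\rho+\beta$, so

$$
\|\Pi\|_1\le C\big(\tau\|x\|_1+\beta\|x\|_1/\rho\big)\le C(c/\ell+n\beta)\le Cc/\ell .
$$

The last step uses $n\beta=T^2c/n$ and $\ell\le n$. Summing over the eigenvalues gives $\kappa_1(V)\le Cnc/\ell$.

*The 2-norm.* Choose

$$
m_j=\begin{cases}\sqrt n+|\lambda_j|+\rho_j,&\lambda_j\text{ regular},\\[2pt] \|x^{(j)}\|_2/\sqrt n,&\text{otherwise.}\end{cases}
$$

Let $\xi\in\mathbb C^{n+1}$ be a unit vector. Then

$$
\xi^{\mathsf T}x=\xi_0\lambda-\sum_{k=1}^nq_k\xi_k+P(\mu),\qquad P(\mu)=\sum_{k=1}^n\xi_k(q_1\mu^k+E_k).
$$

Young's convolution inequality gives $\|P\|\le q_1+\sum_i|d_i|\le C$. For regular eigenvalues it follows that

$$
|\xi^{\mathsf T}x^{(j)}|/m_j\le C+|P(\mu_j)|/(1+\rho_j).
$$

The at most $M$ other columns of $V$ have norm $\sqrt n$. Lemma 3.6 now yields $\|V\|_2\le C\sqrt n$.

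To bound the inverse, write $y^{\mathsf T}\xi=-\beta\xi_0+\tau\tilde P(\mu)$, where $\tilde P$ has degree at most $n$ and $\|\tilde P\|\le1$. For regular eigenvalues, (R2), the inequality $\sigma\ge2\sqrt\tau$ and (8) imply

$$
m_j/\rho_j\le Cn,\qquad m_j(1+\rho_j)/\rho_j\le C(n+c).
$$

Since $n\beta=T\tau c$, we obtain

$$
|(V^{-1}\xi)_j|\le C\tau(n+c)\Big(1+\frac{|\tilde P(\mu_j)|}{1+\rho_j}\Big). \tag{14}
$$

Each of the other rows of $V^{-1}$ has norm $\|\Pi_j\|_2/\sqrt n\le M\sqrt n$. A second use of Lemma 3.6 gives $\|V^{-1}\|_2\le C(n+c)/\sqrt n$. Hence $\kappa_2(V)\le C(n+c)$. ∎

**Remark 3.1.** In Case II with $\beta\le\tau$, the matrix used in [8] attains both orders without rescaling. Its columns are $\mu_jx^{(j)}$, and $|\mu_j|\asymp1$. Since $\rho_j\ge1$, all entries of its inverse are $\mathcal O(\tau)$, and (8) gives the 1-norm bound. For the 2-norm, the argument above, including (14), remains valid with the constant choice $m_j=n+c$.

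## 4. Convergence analysis

We consider (2) with $\Delta_h$ replaced by $\Delta$. The analysis thus includes the time discretization error but not the spatial one. Let $\mathbb A=-\Delta$ with Dirichlet conditions, and let $\nu_1>0$ be its smallest eigenvalue. Assume that

$$
\|\mathbb A^{p/2}f\|_2\le E_f .
$$

Set $f^{(0)}=0$. Let $f^{(k)}$ be the source computed by (2) with $g_\delta$ replaced by $g_\delta+\beta(\alpha+\mathbb A)f^{(k-1)}$. Then $f^{(1)}$ is the PQBVM solution. The later steps follow the classical idea of iterated regularization [5], and they reuse the same diagonalization.

**Theorem 4.1.** *Let $N\ge1$, $0<p\le4N$, $n\ge3$, $\beta\ge\tau^2$ and $0\le\alpha\le K(1+\tau/\beta)$. Then*

$$
\|f^{(N)}-f\|_2\le C\Big(\frac\delta{\sqrt\beta}+\beta^{p/4}E_f+\tau\,(E_f+\|\phi\|_2)\Big),
$$

*where $C$ depends only on $q,T,\nu_1,p,N$. In particular, if $\beta=(\delta/E_f)^{4/(p+2)}$ satisfies these assumptions, then*

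$$
\|f^{(N)}-f\|_2\le CE_f^{2/(p+2)}\delta^{p/(p+2)}+C\tau\,(E_f+\|\phi\|_2).
$$

*Proof.* We work on an eigenspace of $\mathbb A$ with eigenvalue $\nu$. Put

$$
R=\frac1{1+\tau\nu},\quad a=F(-\nu),\quad a_n=F_n(-\nu),\quad w=s+\beta\nu,\quad r=\frac w{a_n+w}.
$$

Then $g=e^{-T\nu}\phi+af$ and $(a_n+w)f^{(k)}=g_\delta-R^n\phi+wf^{(k-1)}$. Solving this recursion gives

$$
f^{(N)}-f=-r^Nf+\frac{1-r^N}{a_n}\Big[(g_\delta-g)+(a-a_n)f+(e^{-T\nu}-R^n)\phi\Big]. \tag{15}
$$

Since $R^n\le(1+T\nu_1)^{-1}$, we have $a_n\ge(\min q)(1-R^n)/\nu\ge1/(C\nu)$. Therefore

$$
\frac{1-r^N}{a_n}\le\min\Big\{\frac N{a_n+\beta\nu},\ \frac1{a_n}\Big\}\le C\min\{\beta^{-1/2},\nu\}. \tag{16}
$$

This bounds the noise term by $C\delta/\sqrt\beta$.

For the discretization terms, we use

$$
0\le R^n-e^{-T\nu}\le nR^{n-1}(R-e^{-\tau\nu})\le\tfrac12T\tau\nu^2R^n,\qquad R^{-n}\ge1+(T\nu/3)^3 .
$$

These imply $(1+\nu)|R^n-e^{-T\nu}|\le C\tau$. Integration by parts and (3) give

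$$
\nu(a-a_n)=q(0)(R^n-e^{-T\nu})+\sum_{i=0}^{n-1}\int_{i\tau}^{(i+1)\tau}q'(t)\big(R^{n-i}-e^{-\nu(T-t)}\big)\,dt .
$$

Insert $e^{-\nu\tau(n-i)}$ in each integrand. The differences of exponentials telescope, and

$$
\sum_{i\ge1}(R^i-e^{-i\tau\nu})=\frac1{\tau\nu}-\frac1{e^{\tau\nu}-1}\le\frac12 .
$$

Hence $\nu|a-a_n|\le C\tau$. By (16), the last two terms of (15) contribute at most $C\tau(E_f+\|\phi\|_2)$.

Finally, $s\le K(\tau+\beta)$ and $\nu\ge\nu_1$ give $r\le C\min\{1,\tau\nu+\beta\nu^2\}$. Thus

$$
r^N\le C\big((\tau\nu)^{\min\{1,p/2\}}+(\beta\nu^2)^{p/4}\big)\le C(\tau+\beta^{p/4})\nu^{p/2},
$$

where we used $\tau^2\le\beta$ when $p<2$. Parseval's identity completes the proof. ∎

**Remark 4.1.** Take $\alpha=K(1+\tau/\beta)$ and suppose that

$$
K\tau^2\le\beta,\qquad \tau+\beta\le K^{-2}.
$$

Then $\alpha\tau\le3/2$ and $\alpha\beta=K(\tau+\beta)\le1/K$. So Theorems 3.2 and 4.1 apply together, for every positive $q\in C^2[0,T]$.

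## 5. Examples

The following examples are consequences of the theorems, not numerical experiments. We take $T=1$.

**Example 1.** Let $q\equiv1$, $\alpha=\alpha_*$ and $\beta=\tau\delta^{1/2}$, with $\tau\le\delta^{1/2}\le1$. Then $c=\delta^{1/2}n$, and the matrix of [8] satisfies

$$
\kappa_1(V)\asymp\frac{\delta^{1/2}n^2}{\ln(1+\delta^{1/2}n)},\qquad \kappa_2(V)\asymp n .
$$

For general $q$, the same parameters fall under Case I when $2K\tau\le\delta^{1/2}\le1/(2K)$. The same orders then hold for $\kappa_1^*$ and $\kappa_2^*$. In this range, the factor $q(t)=e^{-t}+\ln(1+t)+t^2$, which was tested numerically in [8], is covered.

**Example 2.** For the MQBVM with $q\equiv1$, $\beta\le1$ and $n\ge\max\{8,1/\beta\}$, Case III gives

$$
\kappa_1^*\asymp\beta n^3/\ln n,\qquad \kappa_2^*\asymp\beta n^2 .
$$

The faster growth than in Example 1 comes from the larger value of $c$. At equal $c$ outside the omitted interval, $\alpha=0$ and $\alpha=\alpha_*$ give the same orders.

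**Example 3.** Let $p=4$, $N=1$, $\beta=(\delta/E_f)^{2/3}$, $\tau\asymp\beta$ and $\alpha=K(1+\tau/\beta)$. For small $\delta$, the total error in Theorem 4.1 is $\mathcal O(\delta^{2/3})$, and $\kappa_2^*\asymp n$.

No nondegeneracy condition on $q$ is needed here. For instance, $q(t)=1-\frac34\cos2\pi t$ is allowed, although

$$
F(\lambda)=\frac{(e^\lambda-1)(\lambda^2+16\pi^2)}{4\lambda(\lambda^2+4\pi^2)}
$$

has double zeros at $\pm4\pi\mathrm i$. The lower bound on $\alpha\beta$ in Case I is what separates the nearby eigenvalues.

## 6. Conclusions

For $1\le c\le n^2$, we have determined the order of the best eigenvector condition number in the 1-norm and the 2-norm in three parameter ranges. They cover the setting of [8], the MQBVM outside one interval of $c$, and every positive $C^2$ time factor with suitably chosen $\alpha$. In each range, the 2-norm growth is linear in $n$ when $\beta=\mathcal O(\tau)$.

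Some questions remain open. For $q\equiv1$, $\alpha=0$ and $c$ within a factor two of $n/\ln n$, the matrix is diagonalizable and the lower bounds hold, but our argument does not exclude near-cancellation in (4). We also have no upper bound for $\alpha=0$ with nonconstant $q$. The choice of $\alpha$ in Remark 4.1 avoids both restrictions when $K\tau^2\le\beta$ and $\tau+\beta\le K^{-2}$. Finally, our constants, including $K$, come partly from compactness arguments, and we have not tried to make them small. Explicit values would be useful in practice, as would an extension to higher-order time stepping or to the fractional models discussed in [14].
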